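# Infeasibility Detection by SQP Methods at a Rate Independent of the Number of Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the local convergence of the penalty-SQP method of Byrd, Curtis and Nocedal, with unit steps, on infeasible problems that have many, or infinitely many, constraints with Lipschitz continuous Hessians. We assume quadratic growth of the infeasibility measure, a growth condition on the multipliers, and a quadratically decreasing penalty parameter. We prove quadratic convergence with a radius and a rate constant that depend only on the constants in these conditions. The active set need not be identified.

Suppose that the nonlinear constraints have independent random right-hand sides with bounded densities, and that the Hessian of the Lagrangian is uniformly positive definite on a given convex region. With high probability, both growth conditions then hold at the stationary points in that region, with constants polynomial in the number of variables and independent of the number of constraints. After a random rescaling of the constraints, the Hessian hypothesis can be dropped at an interior global minimizer of the violation, provided the violation there is bounded away from zero. One constant then becomes exponential in the number of variables.

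## 1 Introduction

A nonlinear programming solver is expected to report quickly when the constraints of a model cannot be met. Such models often have far more constraints than variables, because a requirement is imposed at every point of a grid or in every scenario of a sample. A guarantee of fast infeasibility detection is useful for them only if it survives refinement of the grid or growth of the sample.

We consider the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\ge 0,\quad i\in\mathcal I, \tag{1.1}$$

where the index set $\mathcal I$, finite or not, carries a finite measure $\pi$. Infeasibility is measured by

$$v(x)\triangleq\int_{\mathcal I}\max\{-g_i(x),0\}\,d\pi(i). \tag{1.2}$$

For $t$ constraints of equal weight this is the usual $\ell_1$ measure. A stationary point $\hat x$ of $v$ with $v(\hat x)>0$ is called an *infeasible stationary point*.

Byrd, Curtis and Nocedal [7, Theorem 3.6] proved that a penalty sequential quadratic programming (SQP) method converges quadratically to such a point if the penalty parameter is of the order of the squared error. They assume finitely many constraints, linear independence of the active gradients, strict complementarity, and second-order sufficiency. Their proof works in a neighborhood where the subproblem classifies every constraint correctly as active, violated, or strictly satisfied. That neighborhood depends on the smallest nonzero value of $|g_i(\hat x)|$, which tends to zero as a grid or sample grows.

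Later work has added global convergence with at most two subproblems per iteration [5], and has carried the result to augmented Lagrangian and interior methods [2, 10]. General SQP theory weakens the regularity assumptions. Second-order sufficiency and a unique multiplier are enough for the basic method [4, 15] (see also [6]), and second-order sufficiency alone is enough once the subproblem is stabilized [11, 13, 18]. These theorems concern one problem with finitely many constraints, and give no radius of convergence that is uniform in $t$. The abstract theory of Newton's method allows infinite dimensions and refined meshes [1, 9], but takes a stability constant for the optimality system as a hypothesis. Genericity theorems [17] show that the classical assumptions hold almost surely after a perturbation, but do not bound that constant.

We obtain uniform bounds without changing the subproblem of [7]. There are three main results.

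1. Theorem 3.5 gives quadratic convergence under a primal and a dual growth condition, with constants that involve neither $n$ nor $\mathcal I$. It contains the quadratic convergence theorem of [7]. It also applies to a continuum of constraints, where the Hessian of the Lagrangian may even be negative definite.

2. Theorem 5.4 treats $t$ nonlinear constraints of weight $1/t$ whose right-hand sides are independent, with densities at most $1/\sigma$. Any finite set of affine constraints, however degenerate, may be added. Suppose that the Hessian of the Lagrangian is uniformly positive definite on a given convex region. With probability $1-\delta$, stationary points in that region have a primal radius of quadratic convergence of order at least $\sqrt{\sigma\delta}/n$, for every $t$. The dependence on $\sigma\delta$ is sharp.

3. Theorem 5.5 removes the Hessian hypothesis when all right-hand sides are random. The constraints are multiplied by a random positive function, which leaves the feasible set unchanged. Independence of $t$ then holds at an interior global minimizer of the rescaled measure whose violation is bounded away from zero. No constraint qualification, complementarity condition or second-order condition is assumed.

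As in [7], the analysis is local, unit steps are assumed, and a suitable local solution is selected when the subproblem is nonconvex. We assume Lipschitz continuous constraint Hessians, a property also used in the proof of Lemma 3.5 of [7].

Section 2 describes the method and Section 3 contains the deterministic analysis. Section 4 shows that a computable penalty update meets its requirements. Random right-hand sides are treated in Section 5, and Section 6 gives two examples. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

## 2 A Penalty-SQP Framework for Weighted Constraints

We assume throughout that $f$ and the $g_i$ are twice continuously differentiable, and that $g_i$, $\nabla g_i$ and $\nabla^2g_i$ are measurable in $i$ and bounded, uniformly in $i$, on compact sets. For a scalar function $\lambda$ on $\mathcal I$ and a scalar, vector or matrix valued function $y$, we write $\langle\lambda,y\rangle=\int\lambda_iy_i\,d\pi(i)$.

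Let $\Lambda$ be the set of measurable functions from $\mathcal I$ to $[0,1]$. It is convex and weakly compact in $L^2(\pi)$. We have $v(x)=h(g(x))$, where

$$h(y)=\int\max\{-y_i,0\}\,d\pi(i)=\max_{\lambda\in\Lambda}\,-\langle\lambda,y\rangle. \tag{2.1}$$

We say that $\lambda\in\Lambda$ is *aligned* with $y$ if it attains this maximum. This means that, almost everywhere, $\lambda_i=1$ where $y_i<0$ and $\lambda_i=0$ where $y_i>0$. A pair $(\hat x,\hat\lambda)$ is *stationary* if

$$\hat\lambda\text{ is aligned with }g(\hat x)\quad\text{and}\quad\langle\hat\lambda,\nabla g(\hat x)\rangle=0. \tag{2.2}$$

The method of [7] is of Fletcher's S$\ell_1$QP type [12] and is based on the penalty function $\rho f+v$. Denote the linearized constraints by $g_i^x(p)=g_i(x)+\nabla g_i(x)^T(p-x)$. The model at a pair $(x,\lambda)$ is

$$q(d)=\rho\nabla f(x)^Td+\tfrac12d^TW(x,\lambda;\rho)d+h\big(g^x(x+d)\big), \tag{2.3}$$

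where

$$W(x,\lambda;\rho)=\rho\nabla^2f(x)-\langle\lambda,\nabla^2g(x)\rangle. \tag{2.4}$$

The last term of (2.3) is the maximum of a compact convex family of affine functions of $d$. Hence every local minimizer $d$ of $q$ has a multiplier $\lambda^+$, that is,

$$\lambda^+\text{ is aligned with }g^x(x+d),\qquad\rho\nabla f(x)+W(x,\lambda;\rho)d=\langle\lambda^+,\nabla g(x)\rangle. \tag{2.5}$$

**Algorithm I: Local Penalty-SQP Method**

Initialize: $x_0$, $\lambda_0\in\Lambda$, and $r>0$.

For $k=0,1,2,\ldots$:

1. Choose $\rho_k\ge0$.
2. Form the model (2.3) at $(x_k,\lambda_k)$ with $\rho=\rho_k$, and let $d_k$ be any minimizer of it over $\|d\|\le r$.
3. Set $x_{k+1}=x_k+d_k$, and let $\lambda_{k+1}$ be any multiplier satisfying (2.5).

The radius $r$ serves only to select among the local solutions of a nonconvex subproblem. We will show that the bound is inactive, and that it can be omitted when the model is convex. Multiplying $\pi$ and $\rho_k$ by the same constant does not change the iterates, so equal weights may be normalized to $1/t$.

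## 3 Uniformly Fast Convergence to Infeasible Stationary Points

If $\hat\lambda$ is aligned with $g(\hat x)$, we put $\Gamma=\Lambda-\hat\lambda$. Every $\gamma\in\Gamma$ satisfies $\gamma_ig_i(\hat x)\ge0$ almost everywhere, so we may define

$$D(\gamma)\triangleq\Big(\langle\gamma,g(\hat x)\rangle+\|\langle\gamma,\nabla g(\hat x)\rangle\|^2\Big)^{1/2}. \tag{3.1}$$

At a stationary pair, $D(\gamma)$ measures the failure of $\hat\lambda+\gamma$ to satisfy (2.2).

Multiplier errors are measured in a seminorm $\|\cdot\|_*$ on the bounded measurable functions, scaled so that $\|\lambda\|_*\le1$ on $\Lambda$. The main example is the normalized $L^1$ norm over the nonlinear constraints.

**Assumptions 3.1** *The pair $(\hat x,\hat\lambda)$ is stationary. There are constants $L\ge1$, $\mu\in(0,1]$, $\kappa\ge1$ and $\Delta\ge0$ such that the following hold, with $X=\{x:\|x-\hat x\|\le1/\kappa\}$.*

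*(a) (Smoothness) On $X$, the norms of $\nabla f$ and $\nabla^2f$ are at most $L$, the matrix $W(\cdot,\hat\lambda;0)$ is $L$-Lipschitz, and $\|\langle\gamma,\nabla^2g(x)\rangle\|\le L\|\gamma\|_*$ for all bounded measurable $\gamma$.*

*(b) (Primal Growth) $v(x)\ge v(\hat x)+\mu\|x-\hat x\|^2$ for all $x\in X$.*

*(c) (Dual Growth) $\|\gamma\|_*\le\kappa D(\gamma)+\Delta$ for all $\gamma\in\Gamma$.*

The assumptions remain valid if $L$ or $\kappa$ is increased. Quadratic convergence corresponds to $\Delta=0$, and positive values of $\Delta$ are allowed in order to cover arbitrary grids. In this section the letter $C$ denotes positive constants, which may change from line to line and are bounded by a universal polynomial in $L/\mu$. The reciprocals of the constants $c$ and $c'$ below are bounded in the same way.

We split $v$ into a smooth part and a nonnegative part:

$$v(x)=\ell(x)+P(g(x)),\qquad\ell(x)=-\langle\hat\lambda,g(x)\rangle,\qquad P(y)=\max_{\gamma\in\Gamma}-\langle\gamma,y\rangle\ge0. \tag{3.2}$$

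By (2.2) and Assumption 3.1(a), $\ell(\hat x)=v(\hat x)$ and $\|\nabla\ell(x)\|\le L\|x-\hat x\|$ on $X$. For $x,p\in X$, Taylor's theorem gives

$$\begin{aligned}\|\langle\gamma,\nabla g(p)-\nabla g(x)\rangle\|&\le L\|\gamma\|_*\|p-x\|,\\ |\langle\gamma,g(p)-g^x(p)\rangle|&\le\tfrac L2\|\gamma\|_*\|p-x\|^2.\end{aligned} \tag{3.3}$$

The argument compares values of the model and makes no use of active sets. We first bound multipliers that are nearly aligned with the linearized constraints. We then show that the model inherits the growth of $v$, and that it takes a nearly minimal value very close to $\hat x$. Together these facts locate its minimizers.

**Lemma 3.2** *Suppose that Assumptions 3.1 hold. Let $2L\kappa\|x-\hat x\|\le1$, $p\in\mathbb R^n$ and $\theta\in(0,1]$, and write $N(\gamma)=\|\langle\gamma,\nabla g(x)\rangle\|$.*

*(a) If $\gamma\in\Gamma$ satisfies $\langle\gamma,g^x(p)\rangle+\theta N(\gamma)^2\le0$, then*

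$$\|\gamma\|_*+\kappa N(\gamma)\le\frac{3\kappa}{\theta}\Big(\|p-\hat x\|+2L\kappa\|x-\hat x\|^2\Big)+5\Delta. \tag{3.4}$$

*(b) There is a $\gamma\in\Gamma$ that satisfies (3.4) and, with $u=\theta\langle\gamma,\nabla g(x)\rangle$,*

$$P\big(g^x(p+u)\big)+\|u\|^2/\theta=-\langle\gamma,g^x(p)\rangle. \tag{3.5}$$

**Proof.** Let $\xi=\|x-\hat x\|$ and $D_x=(\langle\gamma,g(\hat x)\rangle+N(\gamma)^2)^{1/2}$. By (3.3), $D(\gamma)\le D_x+L\xi\|\gamma\|_*$. Since $L\kappa\xi\le\frac12$, Assumption 3.1(c) yields

$$\|\gamma\|_*\le2\kappa D_x+2\Delta. \tag{3.6}$$

Write $g^x(p)=g^x(\hat x)+\nabla g(x)^T(p-\hat x)$. The hypothesis of (a), together with (3.3) and (3.6), gives

$$\theta D_x^2\le\langle\gamma,g(\hat x)\rangle+\theta N(\gamma)^2\le\langle\gamma,g(\hat x)-g^x(p)\rangle\le\|p-\hat x\|D_x+L\xi^2(\kappa D_x+\Delta).$$

Thus either $\kappa D_x\le\Delta$ or $\theta D_x\le\|p-\hat x\|+2L\kappa\xi^2$. By (3.6), the left side of (3.4) is at most $3\kappa D_x+2\Delta$, and (a) follows.

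For (b), let $\gamma$ maximize the weakly continuous function $-\langle\gamma,g^x(p)\rangle-\frac\theta2N(\gamma)^2$ over $\Gamma$. The first-order condition says that $\gamma$ also maximizes $-\langle\,\cdot\,,g^x(p+u)\rangle$ over $\Gamma$, and this is (3.5). Since $P\ge0$ and $\|u\|^2/\theta=\theta N(\gamma)^2$, part (a) applies. □

For the next two lemmas we fix $x$, $\lambda\in\Lambda$ and $\rho\ge0$, and set

$$\xi=\|x-\hat x\|,\qquad e=\kappa\xi+\|\lambda-\hat\lambda\|_*,\qquad\omega=(e+\sqrt\Delta)\,\xi+\rho. \tag{3.7}$$

Note that $\kappa^2\xi^4+\Delta\xi^2\le\omega^2$. In analogy with (3.2), we have $q(p-x)=m(p)+P(g^x(p))$, where

$$m(p)=\rho\nabla f(x)^T(p-x)+\tfrac12(p-x)^TW(x,\lambda;\rho)(p-x)-\langle\hat\lambda,g^x(p)\rangle.$$

We center the model at $\hat x$ by putting $Q(w)=q(\hat x+w-x)-m(\hat x)$.

**Lemma 3.3** *Suppose that Assumptions 3.1 hold. There is a constant $c>0$, depending only on $L$ and $\mu$, such that the following are true whenever $e,\Delta,\kappa\rho\le c$.*

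*(a) $Q(w)\ge\frac\mu8\|w\|^2-C\omega^2$ for all $\|w\|\le2c/\kappa$.*

*(b) $Q(u)\le C\omega^2$ for some $u$ with $\|u\|\le2L\omega$.*

**Proof.** We take $c\le1/(20L)$ and begin with the smooth part. For $p=\hat x+w\in X$ and $d=p-x$,

$$\nabla m(p)=\rho\nabla f(x)+W(x,\lambda;\rho)d+\nabla\ell(x).$$

We have $\|W(x,\lambda;\rho)-\nabla^2\ell(x)\|\le L\rho+Le$, $\|d\|\le\xi+\|w\|\le2$ and $\xi\le e$. Therefore

$$\|\nabla m(p)-\nabla\ell(p)\|\le3L\rho+Le\|d\|+\tfrac L2\|d\|^2\le3L\omega+L(e+\|w\|)\|w\|. \tag{3.8}$$

Integrating from $\hat x$ to $p$, we obtain

$$\big|Q(w)-\ell(p)+\ell(\hat x)-P(g^x(p))\big|\le3L\omega\|w\|+L(e+\|w\|)\|w\|^2. \tag{3.9}$$

To prove (a), let $\|w\|\le2c/\kappa$, so that $2L\kappa\|w\|\le1$. Apply Lemma 3.2(b) with both of its points equal to $p$ and with $\theta=\mu/(4L^2)$. The resulting $\gamma$ and $u$ satisfy

$$\|\gamma\|_*+\kappa\|u\|/\theta\le6\kappa\|w\|/\theta+5\Delta. \tag{3.10}$$

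In particular $\|w+u\|\le19c/\kappa$, so $p+u\in X$. The seminorm is at most $2$ on $\Gamma$, so (3.3) gives $P(g^p(p+u))\ge P(g(p+u))-L\|u\|^2$. By (3.2) and primal growth,

$$P(g(p+u))=v(p+u)-\ell(p+u)\ge\ell(\hat x)+\mu\|w+u\|^2-\ell(p)-L\|u\|(\|w\|+\|u\|).$$

We insert these bounds into (3.5), and use

$$\|w+u\|^2\ge\tfrac12\|w\|^2-\|u\|^2,\qquad L\|u\|\|w\|\le\tfrac\mu4\|w\|^2+\tfrac{L^2}{\mu}\|u\|^2.$$

Since $\mu+2L+L^2/\mu\le1/\theta$, the terms in $\|u\|^2$ can be dropped, leaving

$$\ell(p)-\ell(\hat x)-\langle\gamma,g(p)\rangle\ge\tfrac\mu4\|w\|^2. \tag{3.11}$$

The same $\gamma$ gives a lower bound for the model. By (3.3),

$$P(g^x(p))\ge-\langle\gamma,g^x(p)\rangle\ge-\langle\gamma,g(p)\rangle-L(\xi^2+\|w\|^2)\|\gamma\|_*.$$

Combining this with (3.9)–(3.11), $\kappa\xi^2\le\omega$ and $\Delta\xi^2\le\omega^2$, we find

$$Q(w)\ge\Big(\tfrac\mu4-C(e+\kappa\|w\|+\Delta)\Big)\|w\|^2-C\omega\|w\|-C\omega^2.$$

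Choose $c$ so that the coefficient of $\|w\|^2$ is at least $3\mu/16$. Part (a) then follows from $C\omega\|w\|\le\frac\mu{16}\|w\|^2+4C^2\omega^2/\mu$.

To prove (b), apply Lemma 3.2(b) at $x$, with $p=\hat x$ and $\theta=1$. Then $\|\gamma\|_*\le6L\kappa^2\xi^2+5\Delta$. Because $\langle\gamma,g(\hat x)\rangle\ge0$, (3.5) and (3.3) give

$$P(g^x(\hat x+u))+\|u\|^2\le\tfrac L2\xi^2\|\gamma\|_*\le3L^2\omega^2.$$

Hence $\|u\|\le2L\omega$. As $\kappa\omega\le3c$, the point $\hat x+u$ lies in $X$. Now (3.9) and $|\ell(\hat x+u)-\ell(\hat x)|\le\frac L2\|u\|^2$ imply $Q(u)\le C\omega^2$. □

We can now estimate one step of the method.

**Lemma 3.4** *Suppose that Assumptions 3.1 hold. There is a constant $c'\in(0,c]$, depending only on $L$ and $\mu$, with the following property. If $e,\Delta,\kappa\rho\le c'$, then every minimizer $d$ of $q$ over $\|d\|\le c/\kappa$ is interior to that ball. Moreover, $d$ and every multiplier $\lambda^+$ in (2.5) satisfy*

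$$\|x+d-\hat x\|\le C\omega,\qquad\|\lambda^+-\hat\lambda\|_*\le C\kappa\omega+5\Delta. \tag{3.12}$$

**Proof.** We have $\kappa\xi\le c'$ and $\kappa\omega\le3c'$. For small $c'$, the point $\hat x+u$ of Lemma 3.3(b) is therefore within $c/\kappa$ of $x$. The vector $w=x+d-\hat x$ has norm at most $2c/\kappa$, so

$$\tfrac\mu8\|w\|^2-C\omega^2\le Q(w)\le Q(u)\le C\omega^2.$$

This is the first estimate. After a further reduction of $c'$, it gives $\|d\|\le\xi+C\omega<c/\kappa$.

Let $\gamma=\lambda^+-\hat\lambda$ and $y=\langle\gamma,\nabla g(x)\rangle$. By (2.5), $y=\nabla m(x+d)$, so (3.8) shows that $\|y\|\le C\omega$. Alignment gives $\langle\gamma,g^x(x+d)\rangle\le0$. With $p=x+d-y$, this reads $\langle\gamma,g^x(p)\rangle+\|y\|^2\le0$. Lemma 3.2(a) with $\theta=1$ yields the second estimate. □

If $q$ is convex, its global minimizers form a convex set that meets the interior of the ball but not its boundary. All of them then satisfy (3.12), and the radius can be omitted.

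The main result of this section follows. We measure the error by

$$e_k=\kappa\|x_k-\hat x\|+\|\lambda_k-\hat\lambda\|_*.$$

**Theorem 3.5** *There is a constant $C_*\ge1/c$, depending only on $L$ and $\mu$ and bounded by a universal polynomial in $L/\mu$, with the following property. Suppose that Assumptions 3.1 hold with $\sqrt\Delta\le1/(4C_*)$. Let Algorithm I be run with $r=c/\kappa$, with $e_0\le1/(4C_*)$, and with $\rho_k\le Le_k^2/\kappa$ for all $k$. Then the iteration is well defined, each $d_k$ is a local minimizer of the model, and*

$$e_{k+1}\le C_*(e_k^2+\Delta)\le1/(8C_*). \tag{3.13}$$

*In particular, if $\Delta=0$, the convergence is Q-quadratic and $e_k\le4^{-2^k}$. At any iteration with $\rho_k\le L\|x_k-\hat x\|^2$ we also have*

$$\|x_{k+1}-\hat x\|\le C_*\big(e_k+\sqrt\Delta\big)\|x_k-\hat x\|\le\tfrac12\|x_k-\hat x\|. \tag{3.14}$$

**Proof.** Take $C_*\ge L/c'$. If $e_k\le1/(4C_*)$, then $e_k,\Delta,\kappa\rho_k\le c'$, and Lemma 3.4 applies. By (3.7),

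$$\kappa\omega\le(e_k+\sqrt\Delta)e_k+Le_k^2\le(L+2)(e_k^2+\Delta).$$

For $C_*$ large enough, (3.12) gives (3.13), and the argument continues by induction. If $\Delta=0$, then $C_*e_{k+1}\le(C_*e_k)^2$, which gives the stated bound.

If $\rho_k\le L\|x_k-\hat x\|^2$, then $\omega\le(L+1)(e_k+\sqrt\Delta)\|x_k-\hat x\|$. The first estimate in (3.12) then gives (3.14). □

When $\Delta>0$, inequality (3.13) shows that $e_k\le\max\{2^{-2^k},2C_*\Delta\}$. The error thus decreases quadratically until it is of order $\Delta$. From then on, (3.14) guarantees only linear primal convergence, with a ratio of order $\sqrt\Delta$.

### 3.1 Two Special Cases: Finite Families and Continua

The next result gives two ways of verifying dual growth. The estimate in part (b) is familiar from the theory of bang-bang control; see [8].

**Lemma 3.6** *Let $\hat\lambda$ be aligned with $g(\hat x)$.*

*(a) Suppose that $\mathcal I$ is finite, that $(\hat x,\hat\lambda)$ is stationary, and that $\|\lambda-\hat\lambda\|_*=0$ for every stationary pair $(\hat x,\lambda)$. Then Assumption 3.1(c) holds with $\Delta=0$ and some $\kappa$.*

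*(b) Suppose that a measurable set $\mathcal S\subseteq\mathcal I$ satisfies*

$$\pi\{i\in\mathcal S:|g_i(\hat x)|\le\epsilon\}\le\beta\epsilon+\Delta\quad\text{for all }\epsilon>0. \tag{3.15}$$

*Then $\int_{\mathcal S}|\gamma_i|\,d\pi\le2\sqrt\beta\,D(\gamma)+\Delta$ for all $\gamma\in\Gamma$.*

**Proof.** (a) The pair $(\hat x,\hat\lambda+\gamma)$ is stationary exactly when $\gamma\in\Gamma$, $\langle\gamma,g(\hat x)\rangle=0$ and $\langle\gamma,\nabla g(\hat x)\rangle=0$. These conditions define a polyhedron on which the seminorm vanishes. By Hoffman's bound [14], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. For $\gamma\in\Gamma$, this violation is at most a constant times $D(\gamma)$, because $\Gamma$ is bounded.

(b) We have $|\gamma_i|\le1$ and $\gamma_ig_i(\hat x)=|\gamma_i||g_i(\hat x)|$. Splitting $\mathcal S$ according to whether $|g_i(\hat x)|\le\epsilon$, we bound the integral by $\beta\epsilon+\Delta+D(\gamma)^2/\epsilon$. It remains to take the infimum over $\epsilon$. □

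Consider first Assumptions 3.2 of [7], with Lipschitz Hessians and $\|\gamma\|_*=\frac1t\sum_i|\gamma_i|$. The multiplier is unique, so part (a) gives dual growth. Let $g_{\mathcal A}$ be the vector of active constraints. By second-order sufficiency, $\ell+M\|g_{\mathcal A}\|^2$ has a positive definite Hessian at $\hat x$ for some $M$. By strict complementarity, $P(g(x))$ is at least a positive multiple of $\|g_{\mathcal A}(x)\|$, and hence at least $M\|g_{\mathcal A}(x)\|^2$ near $\hat x$. Primal growth follows, so Theorem 3.5 contains the quadratic convergence result of [7].

One may also take $\|\gamma\|_*$ proportional to the supremum of $\|\langle\gamma,\nabla^2g(x)\rangle\|$ over a neighborhood of $\hat x$. Part (a) then asks only that all multipliers produce the same Hessian on that neighborhood. This allows, for example, repeated nonlinear constraints.

Now let $\mathcal I=[0,1]$ and $\|\gamma\|_*=\int|\gamma_i|\,d\pi$. Suppose that for every $\epsilon>0$ the set $\{i:|g_i(\hat x)|\le\epsilon\}$ is covered by $j$ intervals of total length $\beta\epsilon$. This holds for some $j$ and $\beta$ if $i\mapsto g_i(\hat x)$ is continuously differentiable and has only simple zeros. Part (b) gives dual growth for any $\kappa\ge2\sqrt\beta$. We have $\Delta=0$ for Lebesgue measure, and $\Delta=j/t$ for a uniform grid of $t$ points.

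## 4 Penalty Parameter Update

The bounds on $\rho_k$ in Theorem 3.5 involve the unknown point $\hat x$. We now show that the safeguard in step f of Algorithm II of [7], written with the Euclidean norm, enforces them uniformly.

Let $(\bar d_k,\bar\lambda_k)$ be the step and multiplier that Algorithm I computes at $(x_k,\lambda_k)$ with $\rho=0$. The safeguard is

$$\rho_k\le\left(\frac{E_k}{v(x_k)}\right)^2,\qquad E_k=\|\langle\bar\lambda_k,\nabla g(x_k)\rangle\|+v(x_k)+\langle\bar\lambda_k,g(x_k)\rangle. \tag{4.1}$$

Any further decrease of $\rho_k$ by steering rules is allowed.

**Corollary 4.1** *Suppose that Assumptions 3.1 hold, that $\int\|\nabla g_i(x)\|\,d\pi\le L$ on $X$, and that $v(\hat x)\ge\nu$ for some $\nu\in(0,1]$. Then Theorem 3.5, with $L$ replaced by $16L^2/\nu^2$, remains true when its conditions on $\rho_k$ are replaced by (4.1). Both (3.13) and (3.14) hold at every iteration.*

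**Proof.** Suppose that $e_k\le1/(4C_*)$. Applied to the step with $\rho=0$, (3.14) gives $\|\bar d_k\|\le2\|x_k-\hat x\|$. By (2.5), the first term of $E_k$ equals $\|W(x_k,\lambda_k;0)\bar d_k\|$, which is at most $L\|\bar d_k\|$.

The function $y\mapsto h(y)+\langle\bar\lambda_k,y\rangle$ is $1$-Lipschitz in $L^1(\pi)$ and vanishes at $g^{x_k}(x_k+\bar d_k)$. Hence the other two terms of $E_k$ add up to at most $L\|\bar d_k\|$. Since $v(x_k)\ge\nu$, we obtain $\rho_k\le(16L^2/\nu^2)\|x_k-\hat x\|^2$. This implies both conditions on $\rho_k$, and the result follows by induction. □

## 5 Constraints with Random Right-Hand Sides

Lemma 3.6(a) says nothing about the size of $\kappa$. We now bound it independently of the number of constraints. The data model is that of smoothed analysis [16]: the constraint functions are arbitrary, and only their constant terms are random.

**Assumptions 5.1** *The constraints $i=1,\ldots,t$ have weight $1/t$ and the form $g_i=\bar g_i+b_i$. There may also be finitely many deterministic affine constraints with arbitrary positive weights, for which we put $b_i=0$.*

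*(a) (Smoothness) The functions $f$ and $\bar g_i$ are deterministic. On the convex region considered, the norms of $\nabla f$, $\nabla^2f$ and $\nabla^2\bar g_i$ are at most $L$, where $L\ge1$, and each $\nabla^2\bar g_i$ is $L$-Lipschitz.*

*(b) (Randomness) The variables $b_1,\ldots,b_t$ are independent and have densities bounded by $1/\sigma$, where $\sigma\in(0,1]$.*

We use $\|\gamma\|_*=\frac1t\sum_{i\le t}|\gamma_i|$, fix $\delta\in(0,1)$, and denote the $i$th coordinate vector by $\mathbf 1_i$. The exceptional sets below are projections of countable unions of compact sets, and so are measurable.

Our first tool is a form of the Hardy–Littlewood maximal inequality. We apply it one coordinate at a time, in the manner of the isolation arguments of discrete optimization [3].

**Lemma 5.2** *Let $\varphi:\mathbb R\to\mathbb R$ be convex, with slopes in an interval of length $l$, and let $M>0$. Outside a set of $y$ of Lebesgue measure at most $4l/M$,*

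$$\varphi(y+s)+\varphi(y-s)-2\varphi(y)\le Ms^2\quad\text{for all }s.$$

**Proof.** The measure $\varphi''$ has mass at most $l$. The left side is at most $|s|\,\varphi''(J)$, where $J=(y-|s|,y+|s|)$. Each exceptional point therefore lies in an open interval $J$ of length less than $2\varphi''(J)/M$. A compact set of exceptional points is covered by finitely many of these intervals, chosen so that no point lies in more than two. Its measure is thus at most $4l/M$. □

The next lemma is the core of this section. The difficulty is that the stationary point depends on all the $b_i$, so the constraint values at that point are not independent. The auxiliary function $\psi$ will be needed for nonconvex problems.

**Lemma 5.3** *Let $Z\subset\mathbb R^n$ and $\Omega\subseteq\Lambda$ be deterministic compact convex sets, and suppose that Assumptions 5.1 hold on $Z$. Let $\mu,\tau\in(0,1]$, and let $\psi$ be a deterministic $C^2$ function such that*

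$$\nabla^2\psi(x)+W(x,\lambda;0)\succeq2\mu I\quad\text{on }Z\times\Omega.$$

*Call $(\hat x,\hat\lambda)\in Z\times\Omega$ a $\psi$-stationary pair if $\hat\lambda$ is aligned with $g(\hat x)$ and $\nabla\psi(\hat x)=\langle\hat\lambda,\nabla g(\hat x)\rangle$. With probability at least $1-\delta$, every such pair for which $\hat\lambda+\tau\Gamma\subseteq\Omega$ satisfies*

$$\|\gamma\|_*\le\frac{15\,n}{\sqrt{\mu\tau\sigma\delta}}\,D(\gamma)\quad\text{for all }\gamma\in\Gamma. \tag{5.1}$$

**Proof.** Put $F(x,\lambda)=\psi(x)-\langle\lambda,\bar g(x)\rangle$. For $x\in Z$ and $\lambda\in\Lambda$, a $\psi$-stationary pair satisfies

$$\begin{aligned}F(x,\hat\lambda)&\ge F(\hat x,\hat\lambda)+\mu\|x-\hat x\|^2,\\ F(\hat x,\hat\lambda)-\langle\hat\lambda,b\rangle&\ge F(\hat x,\lambda)-\langle\lambda,b\rangle.\end{aligned} \tag{5.2}$$

We treat separately the indices $i\le t$ with $0<\hat\lambda_i<1$, which we call fractional, and those with $\hat\lambda_i\in\{0,1\}$.

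*Fractional indices.* The function

$$V(b)=\max_{\lambda\in\Omega}\Big\{\min_{x\in Z}F(x,\lambda)-\langle\lambda,b\rangle\Big\}$$

is convex, and its slopes in each $b_i$ lie in $[-1/t,0]$. Let $M=8/(\sigma\delta)$. We apply Lemma 5.2 to each coordinate with the others fixed. Except with probability $t\cdot4/(tM\sigma)=\delta/2$,

$$V(b+s\mathbf 1_i)+V(b-s\mathbf 1_i)-2V(b)\le Ms^2\quad\text{for all }s\text{ and all }i\le t. \tag{5.3}$$

Let $(\hat x,\hat\lambda)$ be as in the statement and let $\gamma\in\Gamma$. By (5.2), $V(b)=F(\hat x,\hat\lambda)-\langle\hat\lambda,b\rangle$. Strong convexity gives

$$\min_{x\in Z}F(x,\hat\lambda+\tau\gamma)\ge F(\hat x,\hat\lambda+\tau\gamma)-\frac{\tau^2}{4\mu}\|\langle\gamma,\nabla g(\hat x)\rangle\|^2.$$

Using $\hat\lambda+\tau\gamma$ and $\hat\lambda$ as trial points in the definition of $V$, we get

$$\begin{aligned}V(b+s\mathbf 1_i)&\ge V(b)-\frac\tau\mu D(\gamma)^2-\frac st(\hat\lambda_i+\tau\gamma_i),\\ V(b-s\mathbf 1_i)&\ge V(b)+\frac st\hat\lambda_i.\end{aligned}$$

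We add these inequalities, use (5.3), and choose $s=-\tau\gamma_i/(2Mt)$. The result is

$$|\gamma_i|/t\le2\sqrt{M/(\mu\tau)}\;D(\gamma)\quad\text{for all }i\le t. \tag{5.4}$$

There are at most $n$ fractional indices. Indeed, $g_i(\hat x)=0$ at each of them. If there were more than $n$, a small linear dependence among their gradients would give a nonzero $\gamma\in\Gamma$, supported on them, with $D(\gamma)=0$. This contradicts (5.4).

*The remaining indices.* Fix a set $T\subseteq\{1,\ldots,t\}$ of size $j$, a pattern $\chi\in\{0,1\}^T$, and the values $b_i$ for $i\notin T$. Let $(x,\lambda)$ and $(x',\lambda')$ be $\psi$-stationary for two completions $b$ and $b'$, and suppose that both multipliers equal $\chi$ on $T$. Adding the inequalities (5.2) for the two pairs gives

$$2\mu\|x-x'\|^2\le-\langle\lambda-\lambda',b-b'\rangle=0.$$

Thus the point $x$, when it exists, does not depend on the $b_i$ with $i\in T$. Also, $\chi_i$ determines on which side of zero $g_i(x)$ lies. The requirement $|g_i(x)|\le\epsilon$ for all $i\in T$ therefore confines each of these $b_i$ to a fixed interval of length $\epsilon$. It has probability at most $(\epsilon/\sigma)^j$.

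Let $\epsilon_j=j\sigma\delta/(18t)$. Using $\binom tj\le(3t/j)^j$ and summing over $j$, $T$ and $\chi$, we obtain

$$\sum_{j=1}^t\binom tj2^j\Big(\frac{\epsilon_j}\sigma\Big)^j\le\sum_{j\ge1}\Big(\frac\delta3\Big)^j\le\frac\delta2.$$

So, except with probability $\delta/2$, the following holds for every $\psi$-stationary pair and every $j$: fewer than $j$ indices of $\mathcal S=\{i\le t:\hat\lambda_i\in\{0,1\}\}$ have $|g_i(\hat x)|\le\epsilon_j$. This implies (3.15) with $\beta=18/(\sigma\delta)$ and $\Delta=0$.

We now use (5.4) for the fractional indices and Lemma 3.6(b) for $\mathcal S$. Since $2\sqrt8+2\sqrt{18}<15$, we obtain (5.1). □

**Theorem 5.4** *Let $Z_0\subset\mathbb R^n$ and $\Omega_0\subseteq\Lambda$ be deterministic compact convex sets. Suppose that Assumptions 5.1 hold within distance $1$ of $Z_0$, and that $W(x,\lambda;0)\succeq4\mu I$ on $Z_0\times\Omega_0$, where $\mu\in(0,1]$. Then, with probability at least $1-\delta$, every stationary pair in $Z_0\times\Omega_0$ satisfies Assumptions 3.1 with the given $L$ and $\mu$, with $\Delta=0$, and with*

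$$\kappa=\frac{15\,nL}{\mu\sqrt{\sigma\delta}}.$$

*Consequently, with $r$ and $\rho_k$ as in Theorem 3.5, Algorithm I satisfies $e_{k+1}\le C_*e_k^2$ whenever $e_0\le1/(4C_*)$. Neither $\kappa$ nor $C_*$ depends on $t$ or on the affine constraints.*

**Proof.** Let $\tau=\mu/L$. Let $Z$ be the set of points within distance $\tau$ of $Z_0$, and let $\Omega=(1-\tau)\Omega_0+\tau\Lambda$. Each value of $W(\cdot,\cdot\,;0)$ on $Z\times\Omega$ is within $2L\tau=2\mu$ of a value on $Z_0\times\Omega_0$. Lemma 5.3 therefore applies with $\psi=0$. Since $\hat\lambda+\tau\Gamma\subseteq\Omega$ for every $\hat\lambda\in\Omega_0$, it gives dual growth.

As $1/\kappa\le\tau$, the ball $X$ lies in $Z$. There Assumption 3.1(a) holds, and $v(x)\ge\ell(x)\ge v(\hat x)+\mu\|x-\hat x\|^2$. □

For instance, if $\nabla^2\bar g_i\preceq-I$ for all $i\le t$, we may take $\Omega_0=\{\lambda\in\Lambda:\frac1t\sum_{i\le t}\lambda_i\ge4\mu\}$. The theorem then covers every stationary point in $Z_0$ at which at least a fraction $4\mu$ of these constraints is violated.

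### 5.1 Problems without a Second-Order Condition

Random right-hand sides cannot create curvature, as the single constraint $-2-x^4+b_1\ge0$ with $|b_1|\le1$ shows. A random scaling can. The constraints

$$\tilde g_i(x)=\exp(a^Tx)\,g_i(x)\ge0 \tag{5.5}$$

define the same feasible set as (1.1), and their infeasibility measure is $\tilde v(x)=\exp(a^Tx)v(x)$. Where $v>0$, the scaling adds a linear term to $\log v$. A stationary pair of $\tilde v$ satisfies

$$\langle\hat\lambda,\nabla g(\hat x)\rangle=v(\hat x)\,a. \tag{5.6}$$

It is exactly stationary for the equivalent formulation (5.5). For $v$ itself it is stationary only up to the relative residual $\|a\|$.

Let $B$ denote the closed unit ball.

**Theorem 5.5** *Suppose that Assumptions 5.1 hold on $2B$, with no deterministic affine constraints. Suppose also that $|b_i|\le1$, and that $|\bar g_i|\le L$ and $\|\nabla\bar g_i\|\le L$ on $2B$. Let $a$ be independent of $b$ and uniform on $[-\sigma/\sqrt n,\sigma/\sqrt n]^n$, and let $\nu\in(0,1]$.*

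*With probability at least $1-\delta$ the following holds. If $\hat x$ minimizes $\tilde v$ over $2B$, lies in $B$, and has $v(\hat x)\ge\nu$, then every stationary pair $(\hat x,\hat\lambda)$ of (5.5) satisfies Assumptions 3.1 for these constraints, with $70L$ in place of $L$, with $\Delta=0$, and with*

$$\mu=\frac{\nu\sigma\delta}{192\,n^{5/2}},\qquad\kappa=75\,n\sqrt{\frac{2L}{\sigma\delta}}\left(\frac{45L^2}{\sigma\nu^2}\right)^{n/2}.$$

*Thus Theorem 3.5 gives quadratic convergence to $(\hat x,\hat\lambda)$, with a radius and a rate constant independent of $t$.*

**Proof.** We have $\|a\|\le1$, and $|g_i|\le2L$ on $2B$. The product rule then gives Assumption 3.1(a) with constant $70L$. On $B$ we have $\frac13\le\exp(a^Tx)\le3$.

*Primal growth.* Fix $b$. We may assume that $v>0$ on $2B$, since otherwise no minimizer has $v(\hat x)\ge\nu$. The function

$$U(a)=\max_{x\in2B}\{-a^Tx-\log v(x)\}$$

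is convex, with slopes in $[-2,2]$ in each coordinate. Let $M=16n^{3/2}/(\sigma\delta)$. By Lemma 5.2, except with probability $\delta/2$, its second differences at $a$ along every coordinate are at most $Ms^2$.

Since $-\hat x$ is a subgradient of $U$ at $a$, it follows that $U(a+s\mathbf 1_j)\le U(a)-s\hat x_j+Ms^2$. Hence, for all $x\in2B$ and all $s$ and $j$,

$$\log\tilde v(x)-\log\tilde v(\hat x)\ge-s(x_j-\hat x_j)-Ms^2.$$

The best choice of $s$ and $j$ makes the right side at least $\|x-\hat x\|^2/(4nM)$. As $\tilde v(\hat x)\ge\nu/3$, we obtain primal growth with $\mu=\nu/(12nM)$.

*Dual growth.* We reduce to Lemma 5.3 by a Lipschitz change of variables, in the manner of the Alexandrov–Bakelman–Pucci estimate. For $y\in2B$ let $\psi_y(x)=\frac{3L}2\|x-y\|^2$. The lemma applies to $\psi_y$ with $Z=B$, $\Omega=\Lambda$, its parameters $\mu$ and $\tau$ both equal to $1$, and failure probability

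$$\delta'=\frac\delta2\left(\frac{\sigma\nu^2}{45L^2}\right)^n.$$

Put $\kappa_0=15n/\sqrt{\sigma\delta'}$. Let $Y_b$ be the set of $y\in2B$ for which some $\psi_y$-stationary pair $(x,\lambda)$ has $v(x)\ge\nu$ and violates $\|\gamma\|_*\le\kappa_0D(\gamma)$ for some $\gamma\in\Lambda-\lambda$. By Fubini's theorem, the expected volume of $Y_b$ is at most

$$\delta'\operatorname{vol}(2B)\le\delta'(10/\sqrt n)^n.$$

Fix $b$. For $y\in Y_b$, the point $x$ of such a pair satisfies

$$\psi_y(x')+v(x')\ge\psi_y(x)+v(x)+L\|x'-x\|^2\quad\text{for all }x'\in B.$$

It is therefore unique, and we call it $x(y)$. Adding this inequality for two values of $y$ shows that $x(\cdot)$ is $\frac32$-Lipschitz. On $Y_b$ define

$$A(y)=\frac{3L\,(x(y)-y)}{v(x(y))}.$$

The numerator is $\frac{15}2L$-Lipschitz. It equals $\langle\lambda,\nabla g(x(y))\rangle$, so its norm is at most $L$. The denominator is $\frac32L$-Lipschitz and at least $\nu$. Hence $A$ is $(9L^2/\nu^2)$-Lipschitz, and

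$$\Pr\{a\in A(Y_b)\}\le\Big(\frac{\sqrt n}{2\sigma}\Big)^n\Big(\frac{9L^2}{\nu^2}\Big)^n\Big(\frac{10}{\sqrt n}\Big)^n\delta'=\frac\delta2.$$

Now let $(\hat x,\hat\lambda)$ be as in the statement, and put $y=\hat x-v(\hat x)a/(3L)$. By (5.6), $y\in2B$ and the pair is $\psi_y$-stationary. If it violated $\|\gamma\|_*\le\kappa_0D(\gamma)$, we would have $y\in Y_b$ and $a=A(y)$. So this inequality holds except with probability $\delta/2$.

It remains to pass from $D$ to its counterpart $\tilde D$ for (5.5). Write $G=\langle\gamma,g(\hat x)\rangle$ and $N=\|\langle\gamma,\nabla g(\hat x)\rangle\|$, and define $\tilde G$ and $\tilde N$ in the same way from $\tilde g$. Then $G\le2L$, $G\le3\tilde G$ and $N\le3\tilde N+G$. It follows that $D^2\le18L\tilde D^2$, so dual growth holds with $\kappa=5\sqrt L\,\kappa_0$. □

The radius in Theorem 5.5 is exponentially small in $n$, and we do not know whether this is necessary. When there are many constraints, a radius with polynomial dependence can be obtained at the cost of some additional iterations.

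**Corollary 5.6** *In the setting of Theorem 5.5, let $c$ and $C_*$ be the constants of Theorem 3.5 for $70L$ and $\mu$, and let $\kappa_1=12/\sqrt\sigma$. There is a $t_0$, bounded by a polynomial in $n$, $L$ and $1/(\nu\sigma\delta)$, such that for $t\ge t_0$ the following holds with probability at least $1-2\delta$.*

*Let $(\hat x,\hat\lambda)$ be as in Theorem 5.5. Apply Algorithm I to (5.5) with $r=c/\kappa_1$ and $\rho_k\le L\|x_k-\hat x\|^2$, from a starting pair with*

$$\kappa_1\|x_0-\hat x\|+\|\lambda_0-\hat\lambda\|_*\le1/(4C_*).$$

*Then, for every $\epsilon\in(0,\frac12)$, the error $\|x_k-\hat x\|+\|\lambda_k-\hat\lambda\|_*$ is at most $\epsilon$ after*

$$\log_2\log_2\frac1\epsilon+O\Big(n\log\frac{2L}{\sigma\nu}+\log\frac1\delta\Big)$$

*iterations. The implied constant is absolute.*

**Proof.** Let $\Delta=1/(4C_*)^2$ and $\eta=\sigma\Delta/(24L)$. Take an $\eta$-net of $B$ with at most $(3/\eta)^n$ points. At a fixed net point, the probability that at least $j$ of the values $|g_i|$ are at most $j\sigma/(12t)$ is bounded by $\binom tj(j/(6t))^j\le2^{-j}$. The sum of these bounds over the net and over $j\ge t\Delta/2$ is at most $\delta$ if

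$$t\ge t_0=\frac2\Delta\Big(n\log_2\frac3\eta+\log_2\frac2\delta\Big).$$

Outside this event, at every $x\in B$ and for every $s>0$, the fraction of constraints with $|g_i(x)|\le s$ is at most

$$12(s+L\eta)/\sigma+\Delta/2=12s/\sigma+\Delta.$$

So $\tilde g$ satisfies (3.15) with $\beta=36/\sigma$. By Lemma 3.6(b) and Theorem 5.5, Assumptions 3.1 hold both with $(\kappa_1,\Delta)$ and with $(\kappa,0)$.

Theorem 3.5 with $(\kappa_1,\Delta)$ gives $\|\lambda_k-\hat\lambda\|_*\le1/(8C_*)$ for $k\ge1$, and shows that the primal error is at least halved at each step. For $k\ge k_0=\lceil\log_2(2\kappa)\rceil$ we therefore have

$$\kappa\|x_k-\hat x\|\le1/(8C_*)\quad\text{and}\quad\|d_k\|\le\tfrac32\|x_k-\hat x\|\le c/\kappa.$$

Since $\kappa\ge\kappa_1$, these steps also minimize the model over the ball of radius $c/\kappa$. Theorem 3.5 with $(\kappa,0)$ thus applies from iteration $k_0$ on, and gives the stated count. □

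## 6 Examples

**Example 1.** Let $\mathcal I=[-1,1]$, with $\pi$ equal to half of Lebesgue measure, and let

$$g_s(x)=s+(1+2s)x+\tfrac14x^2,\qquad x\in\mathbb R.$$

Near $\hat x=0$ we have

$$v(x)=\frac{(1+x-x^2/4)^2}{4(1+2x)}=\tfrac14+\tfrac18x^2+O(|x|^3).$$

The multiplier $\hat\lambda$ is the indicator function of $[-1,0)$, and (3.15) holds with $\beta=1$ and $\Delta=0$. Theorem 3.5 therefore gives quadratic convergence.

Here the active set has measure zero and $W(\hat x,\hat\lambda;0)=-\frac14$. All the positive curvature comes from constraints that change status as $x$ moves, and the model (2.3) captures it through its last term.

**Example 2.** Take two constraints of weight $\frac12$,

$$g_1(x)=-1-x^2,\qquad g_2(x)=\epsilon+x^2,\qquad0<\epsilon\le\tfrac18.$$

The pair $\hat x=0$, $\hat\lambda=(1,0)$ satisfies the assumptions of [7] for every such $\epsilon$. With $f=0$ and the $L^1(\pi)$ norm, it satisfies Assumptions 3.1 with $L=2$, $\mu=\frac12$, $\Delta=0$ and $\kappa=\epsilon^{-1/2}$.

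Start from $(x,\hat\lambda)$ with $\sqrt{2\epsilon}\le x\le\frac12$ and $\rho=0$. The model is strictly convex, and for $p=x+d\ge0$ it equals

$$\tfrac12\big(1+p^2+\max\{x^2-\epsilon-2xp,0\}\big).$$

Its minimizer is $p=(x^2-\epsilon)/(2x)$, which is at least $x/4$. From distance $\sqrt2/\kappa$ up to distance $\frac12$, the step thus gains at most a factor of four, even with exact multipliers. The scale $1/\kappa$ in Theorem 3.5 cannot be enlarged, and the assumptions of [7] do not by themselves give a uniform rate.

Finally, let $\epsilon=b_2$ be uniform on $[0,\sigma]$ with $\sigma\le\frac18$. Adding an independent shift $b_1$ with the same distribution to $g_1$ does not affect the calculation. With probability $\delta$, the distance $\sqrt{2\epsilon}$ is at most $\sqrt{2\sigma\delta}$. The dependence on $\sigma$ and $\delta$ in Theorem 5.4 is therefore sharp.
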